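# A SQUARE-ROOT BARRIER FOR THE STABILITY OF STRONGLY CONVERGENT AVERAGING METHODS WITH BOUNDED MEMORY IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient algorithms for variational inequalities and fixed point problems are usually made strongly convergent by averaging with a stored vector. An iterate within distance $\delta$ of a solution may then drift away from it. We determine the best possible order of this drift for deterministic averaging methods, which use convex combinations of stored vectors and forward steps of nonnegative length, with arbitrary adaptive parameters. Convergence and drift are measured at the evaluation points as well as at the iterates. In an infinite-dimensional Hilbert space, such a method can have bounded memory, strong convergence and drift $O(\omega(\delta))$ on every smooth convex problem if and only if $\liminf_{\delta\to0}\omega(\delta)/\sqrt\delta>0$. The implied constant may depend on the problem. A Tseng-type algorithm with one anchor attains the square root for monotone Lipschitz variational inequalities with a demiclosed demicontractive fixed point constraint. The barrier disappears if the memory may tend to infinity, however slowly.

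*2020 Mathematics Subject Classification:* 47J25, 47H05, 47H09, 65K15.

*Keywords:* Variational inequality problem, fixed point problem, strong convergence, stability, bounded memory.

## 1. Introduction

Many models in optimization and signal recovery ask for a point that satisfies an equilibrium condition and a fixed point constraint at once. An algorithm for such a model should converge in norm and store few vectors. It should also remain near a solution that it has almost reached. This paper studies a conflict among these three requirements.

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal N,\mathcal Q:\mathcal X\to\mathcal X$. We consider the problems

$$\text{find } z\in\mathcal K \text{ with } \langle \mathcal N(z),y-z\rangle\ge0\quad\forall y\in\mathcal K, \tag{VIP}$$

$$\text{find } z\in\mathcal X\text{ with }\mathcal Q(z)=z, \tag{FP}$$

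and write $S=VI(\mathcal K,\mathcal N)\cap Fix(\mathcal Q)$ for their common solution set.

Under standard assumptions, Tseng's step [16] for (VIP) and Mann's step [12] for (FP) never increase the distance to a point of $S$. Iterations of this kind may converge only weakly. Counterexamples are known for the Mann iteration [7], the proximal point algorithm [8, 3], alternating projections [11] and Cesàro means of firmly nonexpansive iterates [4].

Strong convergence can be recovered by averaging with an anchor, as in Halpern's iteration [9] and its Tikhonov and viscosity variants [5, 6, 15]. Another remedy is Haugazeau's hybrid projection step [10, 1].

Wairojjana, Pholasa, Khunpanuk and Pakkaranang [17] sought strong convergence without Mann-type and viscosity-type corrections. Their algorithms apply a Tseng step and a relaxed step of $\mathcal Q$ to

$$q_k=(1-\varsigma_k)\big[u_k+\theta_k(u_k-u_{k-1})\big],\qquad \varsigma_k\to0,\quad\sum_k\varsigma_k=+\infty. \tag{1.1}$$

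The factor $1-\varsigma_k$ is an average with the origin. It is harmless in both test problems of [17], whose solution is the origin, but in general it moves the iterates away even from an exact solution (Example 4.2). One might try to repair this by choosing the parameters adaptively, by restarting, or by keeping several moving anchors. This suggests the following question.

*If a strongly convergent method of this kind stores boundedly many vectors and has come within $\delta$ of a solution, how close to that solution can it be guaranteed to stay?*

The answer is of order $\sqrt\delta$. We work with the deterministic averaging methods of Definition 2.2. They include the Mann, Ishikawa and Halpern iterations with arbitrary feedback rules, restarts and running averages. They also include the scheme (1.1) when $(1-\varsigma_k)(1-\theta_k)\ge1/2$.

- The main result is Theorem 3.4. Suppose that $\dim\mathcal X=\infty$ and that an averaging method converges strongly, with drift of smaller order than $\sqrt\delta$, on every smooth convex problem. Both requirements apply to its iterates and its evaluation points. Then its memory tends to infinity on some problem.
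- One anchor with a feedback rule for $\varsigma_k$ gives the bound $\sqrt{\delta^2+2c\delta}$, for any prescribed $c>0$ (Theorem 3.2).
- Any memory allowance tending to infinity permits the bound $(1+\varepsilon)\delta$ (Theorem 3.3). Thus no rate of growth can be asserted in Theorem 3.4.

The counterexamples cited above each treat one iteration without an anchor. Theorem 3.4 treats a whole class of adaptive methods, many of which do converge strongly, and we know of no earlier result of this type. The memory lower bounds of [13] concern a different question, the trade-off between bits and queries in finite dimension.

Three ingredients come from earlier work. The invariant in Theorem 3.2 is modelled on that of Haugazeau's method [1], which yields the same order of drift. The slow rotation through orthogonal directions goes back to [7, 11]. Building a problem in response to the algorithm is the resisting oracle technique of [14].

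Section 2 gives the definitions and a family of test problems. Section 3 presents two algorithms and the lower bound. Section 4 contains examples.

## 2. Preliminaries

For $u,y\in\mathcal X$ and $b\in[0,1]$ we have

$$\|bu+(1-b)y\|^2=b\|u\|^2+(1-b)\|y\|^2-b(1-b)\|u-y\|^2. \tag{2.1}$$

The metric projection satisfies $\langle u-P_{\mathcal K}u,y-P_{\mathcal K}u\rangle\le0$ for $y\in\mathcal K$. The mapping $\mathcal Q$ is *$\rho$-demicontractive*, where $0\le\rho<1$, if

$$\|\mathcal Qu-z\|^2\le\|u-z\|^2+\rho\|u-\mathcal Qu\|^2\qquad\forall u\in\mathcal X,\ z\in Fix(\mathcal Q).$$

We say that $I-\mathcal Q$ is *demiclosed at zero* if $u_k\rightharpoonup u$ and $u_k-\mathcal Qu_k\to0$ imply $\mathcal Qu=u$.

The lower bound uses only the following special problems.

**Definition 2.1.** A *smooth convex problem* has $\mathcal K=\mathcal X$, $\mathcal N=\nabla f$ and $\mathcal Q=I-\nabla f$. Here $f$ is a convex function that has a minimizer, and $\nabla f$ is $1$-Lipschitz and sequentially weakly continuous.

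For such a problem $\mathcal Q$ is nonexpansive, $S=\arg\min f$, and all the hypotheses of [17] hold.

**Definition 2.2.** An *averaging method* starts from a nonempty finite set $Y_0\subset\mathcal X$ that does not depend on $f$. At step $k\ge1$ it does the following.

1. It chooses $q_k\in\operatorname{conv}Y_{k-1}$ and evaluates $f(q_k)$ and $\mathcal N(q_k)$.
2. It forms $u_k=x_k-\beta_k\mathcal N(q_k)$, where $x_k\in\operatorname{conv}Y_{k-1}$ and $\beta_k\ge0$.
3. It stores a nonempty finite set $Y_k\subset\operatorname{conv}(Y_{k-1}\cup\{u_k\})$.

Each choice is an arbitrary deterministic function of all the evaluations made so far. The *memory* at step $k$ is the cardinality $|Y_k|$.

**Definition 2.3.** A *modulus* is a continuous nondecreasing function $\omega$ on $[0,+\infty)$ with $\omega(0)=0$ and $\omega(\delta)\ge\delta$. Put $d_k(z)=\max\{\|q_k-z\|,\|u_k-z\|\}$. On a given problem, an averaging method is

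1. *strongly convergent* if $d_k(z)\to0$ for some $z\in S$;
2. *$\omega$-stable* if there is an integer $\Gamma\ge1$ such that

$$d_n(z)\le\Gamma\,\omega\Big(\max_{m\le k\le m+\Gamma}d_k(z)\Big)\qquad\forall n\ge m\ge1,\ z\in S. \tag{2.2}$$

The constant $\Gamma$ may depend on the problem. The window in (2.2) accommodates inertial and multistep methods.

A *system* $G$ is a finite or countable family of closed half-spaces $H_i$ with weights $\lambda_i>0$. We require that $C_G=\bigcap_iH_i$ is nonempty and that only finitely many weights exceed any given positive number. Normals always point into the half-spaces. Set

$$g_G(x)=\sup_i\lambda_i\operatorname{dist}(x,H_i)^2,\qquad f_G(x)=\min_y\Big\{g_G(y)+\tfrac12\|x-y\|^2\Big\},$$

and let $\mathcal Q_Gx$ be the minimizer in the second formula.

**Lemma 2.4.** *Let $G$ be a system.*

*(a) The function $f_G$ defines a smooth convex problem with $\mathcal Q=\mathcal Q_G$ and $S=C_G$.*

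*(b) If $x\notin C_G$, then $g_G(\mathcal Q_Gx)>0$. For every $x$, the vector $-\nabla f_G(x)$ is a finite nonnegative combination of normals of half-spaces that do not contain $\mathcal Q_Gx$.*

*(c) If $G'\supseteq G$ is a system and $g_{G'}(\mathcal Q_Gx)=g_G(\mathcal Q_Gx)$, then $f_{G'}$ and $f_G$ have the same value and gradient at $x$.*

*Proof.* (a) Write $g=g_G$. Since $0\le g\le(\max_i\lambda_i)\operatorname{dist}(\cdot,C_G)^2$, the convex function $g$ is continuous. Its Moreau envelope $f_G$ is convex, has minimizer set $C_G$, and has the $1$-Lipschitz gradient $I-\mathcal Q_G$ [2, Chapter 12].

Let $g_j$ and $\mathcal Q_j$ correspond to the first $j$ half-spaces. Then $g_j\to g$ uniformly on bounded sets. Strong convexity of the two minimization problems gives

$$\|\mathcal Q_jx-\mathcal Q_Gx\|^2\le(g-g_j)(\mathcal Q_jx).$$

Each $\mathcal Q_j$ is nonexpansive and fixes $C_G$, so $\mathcal Q_j\to\mathcal Q_G$ uniformly on bounded sets. Each $I-\mathcal Q_j$ is a continuous function of finitely many linear functionals. Hence $I-\mathcal Q_G$ maps weakly convergent sequences to norm convergent ones.

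(b) Let $y=\mathcal Q_Gx$, so that $x-y\in\partial g(y)$. If $g(y)=0$, the quadratic bound on $g$ gives $\partial g(y)=\{0\}$, and so $x=y\in C_G$. If $g(y)>0$, then near $y$ the function $g$ is the maximum of finitely many of its differentiable pieces. Thus $\partial g(y)$ is the convex hull of the gradients of the active pieces, and (b) follows.

(c) Since $g_{G'}\ge g_G$ with equality at $\mathcal Q_Gx$, the minimizer and the minimum value are unchanged. $\square$

## 3. Main results

The two algorithms below are analysed under the following conditions.

- (N1) $S\ne\emptyset$.
- (N2) $\mathcal N$ is monotone.
- (N3) $\mathcal N$ is Lipschitz continuous, with a constant $L$ that need not be known.
- (N4) $\mathcal Q$ is $\rho$-demicontractive and $I-\mathcal Q$ is demiclosed at zero.

The set $S$ is then closed and convex. Fix $\mu\in(0,1)$, $\alpha\in(0,1-\rho)$ and $\eta_1>0$.

**Basic step at $q_k$.** Compute $y_k=P_{\mathcal K}(q_k-\eta_k\mathcal N(q_k))$. If $\eta_k\|\mathcal N(q_k)-\mathcal N(y_k)\|>\mu\|q_k-y_k\|$, set $u_{k+1}=q_k$, $E_k=0$ and $\eta_{k+1}=\eta_k/2$. Otherwise set $\eta_{k+1}=\eta_k$ and

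$$p_k=y_k+\eta_k[\mathcal N(q_k)-\mathcal N(y_k)],\qquad u_{k+1}=(1-\alpha)p_k+\alpha\mathcal Q(p_k),$$

$$E_k=(1-\mu^2)\|q_k-y_k\|^2+\alpha(1-\rho-\alpha)\|\mathcal Q(p_k)-p_k\|^2.$$

---

**Algorithm 1** (Tseng's Algorithm With One Anchor)

**STEP 0:** Choose $c>0$ and $q_1\in\mathcal X$. Put $a_1=q_1$ and $R_1=0$.

**STEP 1:** Perform the basic step at $q_k$ and put $R=(R_k^2+E_k)^{1/2}$.

**STEP 2:** If $R>c$, restart by setting $a_{k+1}=q_{k+1}=u_{k+1}$ and $R_{k+1}=0$. Otherwise put $a_{k+1}=a_k$, $R_{k+1}=R$ and

$$q_{k+1}=\varsigma_{k+1}a_k+(1-\varsigma_{k+1})u_{k+1},$$

where $\varsigma_{k+1}\in[0,1]$ is the least number for which $\|q_{k+1}-a_k\|\le R$. In either case, increase $k$ and go to STEP 1.

---

**Algorithm 2** (Tseng's Algorithm With Slowly Growing Memory)

**STEP 0:** Choose $\varepsilon>0$, $q_1\in\mathcal X$ and nondecreasing positive integers $J_k\to+\infty$. Put $c=\varepsilon/(4+2\varepsilon)$ and $\delta_j=2^{-j}$. For $j\le J_1$, set $b_j=q_1$ and $R_j=\delta_j$. At every moment define
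$$w_j=c(2\delta_j-R_j),\qquad W=1+c-\sum_jw_j\ge1.$$

**STEP 1:** Perform the basic step at $q_k$ and put $v=u_{k+1}$.

**STEP 2:** For $j=1,\dots,J_k$ in turn, let $d=\|v-b_j\|$. If $d>R_j$, put $R'=\min\{d,2\delta_j\}$ and $\Delta=c(R'-R_j)$, and perform the *transfer*

$$v\leftarrow\frac{Wv+\Delta b_j}{W+\Delta},\qquad\text{followed by}\qquad R_j\leftarrow R'.$$

**STEP 3:** Put $q_{k+1}=v$. For each $j\le J_k$ with $R_j=2\delta_j$, and each $j\in(J_k,J_{k+1}]$, *renew* level $j$ by setting $b_j=q_{k+1}$ and $R_j=\delta_j$. Increase $k$ and go to STEP 1.

---

The first lemma is standard; compare [16] and [17, Lemma 3.3].

**Lemma 3.1.** *Under (N1)–(N4), the basic step satisfies*

$$\|u_{k+1}-z\|^2\le\|q_k-z\|^2-E_k\qquad\forall z\in S. \tag{3.1}$$

*If $\{q_k\}$ is bounded and $E_k\to0$, then every weak cluster point of $\{q_k\}$ lies in $S$.*

*Proof.* The step size is halved only when $\eta_kL>\mu$. This happens finitely often, and (3.1) is trivial at those iterations. At all other iterations, the projection inequality and monotonicity give

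$$\langle q_k-p_k,y_k-x\rangle\ge\eta_k\langle\mathcal N(y_k),y_k-x\rangle\ge\eta_k\langle\mathcal N(x),y_k-x\rangle\quad\forall x\in\mathcal K. \tag{3.2}$$

For $x=z$ the right side is nonnegative. Therefore

$$\begin{aligned}\|p_k-z\|^2&=\|q_k-z\|^2-\|q_k-y_k\|^2+\|p_k-y_k\|^2-2\langle q_k-p_k,y_k-z\rangle\\&\le\|q_k-z\|^2-(1-\mu^2)\|q_k-y_k\|^2.\end{aligned}$$

Demicontractivity and (2.1) now give (3.1).

If $E_k\to0$, then $q_k-y_k$, $q_k-p_k$ and $p_k-\mathcal Q(p_k)$ tend to zero. A weak cluster point $\hat q$ thus lies in $\mathcal K\cap Fix(\mathcal Q)$. By (3.2), $\langle\mathcal N(x),x-\hat q\rangle\ge0$ for all $x\in\mathcal K$. Minty's lemma gives $\hat q\in VI(\mathcal K,\mathcal N)$. $\square$

**Theorem 3.2.** *Under (N1)–(N4), the sequence $\{q_k\}$ of Algorithm 1 converges strongly to a point of $S$, and*

$$\|q_n-z\|^2\le\|q_m-z\|^2+2c\|q_m-z\|\qquad\forall n\ge m,\ z\in S.$$

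*Proof.* By construction, $\|q_k-a_k\|\le R_k\le c$. Fix $z\in S$ and put $\Phi_k=\|a_k-z\|^2-R_k^2$. We prove by induction that

$$\|q_k-z\|^2\le\Phi_k,\qquad\Phi_{k+1}\le\Phi_k-E_k. \tag{3.3}$$

The first inequality holds for $k=1$. If it holds at $k$, then (3.1) gives $\|u_{k+1}-z\|^2\le\Phi_k-E_k$. This settles the case of a restart.

Otherwise $\Phi_{k+1}=\Phi_k-E_k$, and only the case $\|u_{k+1}-a_k\|>R$ needs attention. Translate so that $a_k=0$. Then

$$2\langle u_{k+1},z\rangle\ge\|u_{k+1}\|^2+R^2\ge2R\|u_{k+1}\|.$$

As $q_{k+1}=Ru_{k+1}/\|u_{k+1}\|$, we obtain $\langle q_{k+1},z\rangle\ge R^2$. Hence $\|q_{k+1}-z\|^2\le\|z\|^2-R^2$, which proves (3.3).

With $\delta=\|q_m-z\|$, it follows that

$$\|q_n-z\|^2\le\Phi_m\le(\delta+R_m)^2-R_m^2\le\delta^2+2c\delta.$$

By (3.3), $\sum_kE_k<+\infty$. Each restart uses more than $c^2$ of this sum, so eventually $a_k$ equals a fixed vector $a$. Since $\Phi_k\ge0$ for every $z\in S$, we then have $\|q_k-a\|\le R_k\le\operatorname{dist}(a,S)$. Lemma 3.1 implies $q_k\rightharpoonup P_Sa$, and the same norm bound makes the convergence strong. $\square$

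**Theorem 3.3.** *Under (N1)–(N4), the sequence $\{q_k\}$ of Algorithm 2 converges strongly to a point of $S$, and*

$$\|q_n-z\|\le(1+\varepsilon)\|q_m-z\|\qquad\forall n\ge m,\ z\in S.$$

*Proof.* **Claim 1:** At the start of each iteration, the ball $B(b_j,R_j)$ contains $q_k$ and every $b_i$ with $i>j$.

Suppose that this holds at iteration $k$ and that level $j$ is not renewed. Once level $j$ has been processed, its ball contains $v$. The remaining transfers move $v$ toward points of this ball. Hence it contains $q_{k+1}$, and so every renewed $b_i$. If level $j$ is renewed and $i>j$ is not, then $\|b_i-q_{k+1}\|\le2\delta_i\le\delta_j$. The claim follows by induction.

**Claim 2:** The sequence converges strongly to a point of $S$.

Fix $z\in S$. Put $v=q_k$ between iterations and consider

$$W\|v-z\|^2+\sum_jw_j\|b_j-z\|^2.$$

A basic step lowers this quantity by at least $E_k$, and a renewal leaves it unchanged. By (2.1), a transfer lowers it by $W\Delta d^2/(W+\Delta)\ge\Delta\delta_j^2/2$.

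Between two renewals of level $j$, its values of $\Delta$ sum to $c\delta_j$. Thus each level is renewed finitely often. By Claim 1, the tail of $\{q_k\}$ lies in a ball of radius $2\delta_j$ for every $j$, so the sequence is Cauchy. Also $\sum_kE_k<+\infty$, and Lemma 3.1 places the limit in $S$.

**Claim 3:** The stated estimate holds.

Let $\delta=\|q_m-z\|$. Let $M$ be the largest value of $\|v-z\|$ from the start of iteration $m$ to the start of iteration $n$. The running maximum of $\|v-z\|$ is not increased by a basic step. Nor is it increased by a transfer from a point $b_j$ created during this period.

Consider a point $b_j$ already present at the start of iteration $m$. A transfer from it moves $v$ by at most $\Delta d\le2c\delta_j(d-R_j)$. Until its renewal, the differences $d-R_j$ telescope. By Claim 1, their sum is at most

$$\max_v\|v-b_j\|-\|q_m-b_j\|\le M+\delta.$$

Summing over $j$ gives $M\le\delta+2c(M+\delta)$, that is, $M\le(1+\varepsilon)\delta$. $\square$

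On a smooth convex problem, the basic step reads

$$y_k=q_k-\eta_k\mathcal N(q_k),\qquad p_k=q_k-\eta_k\mathcal N(y_k),\qquad u_{k+1}=p_k-\alpha\mathcal N(p_k). \tag{3.4}$$

All three points lie within $(1+\eta_1)\|q_k-z\|$ of any $z\in S$. Hence both algorithms are strongly convergent averaging methods, with at most three steps per iteration. Algorithm 1 has memory at most $3$ and is stable with modulus $\delta+\sqrt\delta$. Algorithm 2 has memory at most $J_{k+1}+2$ during iteration $k$ and is stable with modulus $\delta$.

We now state the main result.

**Theorem 3.4.** *Let $\dim\mathcal X=\infty$, and let $\omega$ be a modulus with*

$$\liminf_{\delta\to0}\frac{\omega(\delta)}{\sqrt\delta}=0.$$

*Suppose that an averaging method is strongly convergent and $\omega$-stable on every smooth convex problem. Then $|Y_k|\to+\infty$ on some smooth convex problem.*

The idea is to show that a method which must retain $j$ distant vectors can be forced to retain one more. Fix a method as in the theorem. From here on, $q_k$ and $u_k$ are indexed as in Definition 2.2, and "on $G$" refers to the run on $f_G$.

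**Stages.** Choose an orthonormal sequence $\{h_n\}$ orthogonal to $Y_0$ such that $Y_0\cup\{h_n\}$ has an infinite-dimensional orthogonal complement. A *stage* is a system consisting of

- the half-spaces $\langle x,h_n\rangle\ge2^{-n}$, with weights $2^{-n}$;
- finitely many further half-spaces whose normals are orthogonal to every $h_n$.

Let $V_G$ be the closed span of $Y_0$ and the normals of a stage $G$. By Lemma 2.4(b), every point generated on $G$ is a finite linear combination of these vectors. It is therefore orthogonal to all but finitely many $h_n$. In particular,

$$q_k\notin C_G\quad\text{and}\quad g_G(\mathcal Q_Gq_k)>0\qquad\forall k. \tag{3.5}$$

The limit of the run is denoted by $\bar u_G$. It lies in $C_G\cap V_G$.

**Agreement.** A system $G'\supseteq G$ *agrees with $G$ up to $m$* if $g_{G'}(\mathcal Q_Gq_k)=g_G(\mathcal Q_Gq_k)$ for the first $m$ evaluation points on $G$. By Lemma 2.4(c), the first $m$ steps of the two runs then coincide. Agreement is transitive, and it passes to increasing unions that are systems.

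By (3.5), adding a half-space that meets $C_G$ preserves agreement up to any prescribed time, provided that its weight is small enough. We always choose the weights of added half-spaces in this way, and below any other bound that is required.

**Positions.** Suppose that $G'\supseteq G$ are stages and that the new normals are orthogonal to $V_G$. Let $s$ be the point of least norm in the intersection of the new half-spaces, with $s=0$ if there are none. We call $\|s\|$ the *cost* of $G'$ over $G$. Since $s$ is in the span of the new normals,

$$z\in C_G\cap V_G\ \Longrightarrow\ z+s\in C_{G'}\cap V_{G'}. \tag{3.6}$$

A *position* is a triple $\pi=(G,m,\xi)$, where $G$ is a stage, $m\ge1$ and $\xi>0$. A *continuation* of $\pi$ is a stage $G'$ as above that agrees with $G$ up to $m$ and whose cost and new weights are less than $\xi$.

A position $(G',m',\xi')$ *refines* $\pi$ if $G'$ is a continuation of $\pi$ with cost at most $\xi-\xi'$, and $m'\ge m$. Every continuation of a refinement is a continuation of $\pi$, and refinement is transitive.

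Consider successive refinements $(G_i,m_i,\xi_i)$ with $\xi_i\to0$. The costs incurred after $G_i$ sum to at most $\xi_i$. By (3.6), the union $G_\infty=\bigcup_iG_i$ is a system. It agrees with $G_i$ up to $m_i$, and

$$\operatorname{dist}(z,C_{G_\infty})\le\xi_i\qquad\forall z\in C_{G_i}\cap V_{G_i}. \tag{3.7}$$

We first remove the dependence of $\Gamma$ on the problem.

**Lemma 3.5.** *There are a position $\pi_0$ and an integer $\Gamma$ such that, on every continuation $G$ of $\pi_0$, inequality (2.2) holds for all $z\in C_G\cap V_G$.*

*Proof.* Suppose not, and start from any position $(G_1,m_1,\xi_1)$. Given $(G_i,m_i,\xi_i)$, choose a continuation $G_{i+1}$ on which (2.2) fails with $\Gamma=i$ at some $z\in C_{G_{i+1}}\cap V_{G_{i+1}}$. Take $m_{i+1}\ge m_i$ beyond all the indices involved.

Choose $\xi_{i+1}\le1/i$ so small that we obtain a refinement and that the violation persists at every point within $\xi_{i+1}$ of $z$. This is possible because $\omega$ is continuous. By (3.7), inequality (2.2) fails on $G_\infty$ for every $\Gamma$, a contradiction. $\square$

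All positions below refine $\pi_0$, and all stages are continuations of $\pi_0$. Put

$$\Omega(\delta)=\delta+\Gamma\omega(2\delta).$$

Then $\Omega(\delta)\ge\delta$, $\Omega(\delta)\to0$ as $\delta\to0$, and $\liminf_{\delta\to0}\Omega(\delta)^2/\delta=0$.

Call a time $m>\Gamma$ *$\delta$-late* for $G$ if $d_k(\bar u_G)\le\delta$ on $G$ for all $k\ge m-\Gamma$. Every sufficiently large time is $\delta$-late.

Suppose that $G'$ agrees with $G$ up to a $\delta$-late time $m$, and that $\operatorname{dist}(\bar u_G,C_{G'})\le\delta$. Apply Lemma 3.5 at the projection of $\bar u_G$ onto $C_{G'}$, which lies in $V_{G'}$. Since $\mathcal Q_{G'}$ is nonexpansive, we obtain on $G'$

$$u_k,\ \mathcal Q_{G'}q_k,\ \bar u_{G'}\in B(\bar u_G,\Omega(\delta))\qquad\forall k\ge m. \tag{3.8}$$

By (3.6), this applies to every continuation of $(G,m,\delta)$.

We say that $\pi=(G,m,\xi)$ *retains $j$ vectors* if there is $\sigma>0$ with the following property: on every continuation of $\pi$ and for every $k\ge m$, at least $j$ points of $Y_k$ are at distance at least $\sigma$ from $\bar u_G$. This property persists when $m$ is increased or $\xi$ is decreased.

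**Lemma 3.6.** *If a position retains $j$ vectors, then some refinement of it retains $j+1$ vectors.*

*Proof.* Let $\pi=(G,m,\xi)$ retain $j$ vectors with constant $\sigma$, and suppose that no refinement retains $j+1$. We may assume that $\Omega(\xi)\le\sigma/4$ and that $m$ is $\xi$-late. Call a point *far* if its distance from $\bar u_G$ is at least $\sigma$. We shall construct a problem on which the method does not converge strongly.

**Claim 1:** *For every refinement $(F,n,\tau)$ of $\pi$, there are a continuation of $(F,n,\tau)$ and a time $k\ge n$ at which every point of $Y_k$ is either far or within $\tau$ of $\bar u_F$.*

The refinement does not retain $j+1$ vectors. So on some continuation, at some time $k\ge n$, at most $j$ stored points are at distance at least $\tau$ from $\bar u_F$.

There are also at least $j$ far stored points. By (3.8), $\|\bar u_F-\bar u_G\|\le\sigma/4$, while $\tau\le\xi\le\sigma/4$. Every far point is therefore at distance greater than $\tau$ from $\bar u_F$. Counting proves the claim.

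**Claim 2:** *There is $\kappa\in(0,1/2]$ such that, on every continuation of $\pi$, each far $y\in Y_k$ with $k\ge m$ satisfies*

$$\langle y,v\rangle\le(1-\kappa)\max_{m\le i\le k}\langle u_i,v\rangle\qquad\forall v\perp V_G. \tag{3.9}$$

Write $y=\lambda y'+(1-\lambda)y''$, where $\lambda\in[0,1]$, $y'\in\operatorname{conv}Y_m$ and $y''\in\operatorname{conv}\{u_m,\dots,u_k\}$. Put $D=\sigma+\max_{x\in Y_m}\|x-\bar u_G\|$. By (3.8), $\sigma\le\lambda D+\sigma/4$, so $\lambda\ge\kappa:=\sigma/(2D)$. Since $y'$ and $u_m$ lie in $V_G$, inequality (3.9) follows.

The next claim produces a direction in which all far points lag behind and in which the operator gives no help.

**Claim 3:** *There are a refinement $\pi_2=(G_2,m_2,\epsilon)$ of $\pi$, a vector $v$ with $\|v\|\le2$, and $\gamma>0$ such that $m_2$ is $\epsilon$-late for $G_2$ and*

$$48\,\Omega(\epsilon)^2\le\gamma\epsilon. \tag{3.10}$$

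*Moreover, on every continuation of $\pi_2$ and for all $k\ge m_2$,*

$$\langle\mathcal N(q_k),v\rangle=0,\qquad\langle\bar u_{G_2}-y,v\rangle\ge\gamma\quad\text{for every far }y\in Y_k. \tag{3.11}$$

Take a unit vector $e\perp V_G$ and put $r=\xi/4$. Choose $s=r/J$, with $J$ an integer so large that $\Omega(s)\le\kappa r/2$. Add the half-spaces

$$\langle x,e\rangle\ge is,\qquad i=1,2,\dots, \tag{3.12}$$

one at a time. Make each new stage agree with its predecessor up to a time that is $s$-late for the predecessor. Choose these times to be increasing and at least $m$.

Stop at the first stage $G_1$ for which $r_1:=\langle\bar u_{G_1},e\rangle\ge r$. This takes at most $J$ additions. At each addition, the previous limit has $e$-coordinate less than $r$, and adding $se$ to it gives a new solution. Applying (3.8) between successive switching times, and after the last one, shows that on $G_1$

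$$\langle u_k,e\rangle\le(1+\kappa/2)r\quad\forall k\ge m,\qquad r\le r_1\le(1+\kappa/2)r. \tag{3.13}$$

By the hypothesis on $\omega$, we can choose $\delta>0$ such that $A=\Omega(\delta)$ satisfies

$$20A^2<\kappa r\delta.$$

Take a unit vector $e'\perp V_{G_1}$ and put

$$t=\frac{\delta}{2A}\le\frac12,\qquad v=te+e',\qquad\gamma=\frac{\kappa tr}{2}-5A>0.$$

Obtain $G_2$ from $G_1$ by adding the slightly tilted half-space

$$\langle x,e-te'\rangle\ge r_1+\delta, \tag{3.14}$$

with agreement up to a time $m_1\ge m$ that is $\delta$-late for $G_1$. Since $\delta<\kappa r/20$, the point $(r_1+\delta)e$ shows that the cost of $G_2$ over $G$ is at most $2r=\xi/2$.

We have $\bar u_{G_1}+\delta e\in C_{G_2}$, so (3.8) gives $\|\bar u_{G_2}-\bar u_{G_1}\|\le A$. Hence $|\langle\bar u_{G_2},e'\rangle|\le A$, and (3.14) yields

$$\langle\bar u_{G_2},e\rangle\ge r_1+\delta/2,\qquad\langle\bar u_{G_2},v\rangle\ge tr-A. \tag{3.15}$$

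Use the hypothesis on $\omega$ again to choose $\epsilon\le\xi/2$ satisfying (3.10) and $\Omega(\epsilon)\le\delta/4$. Let $m_2\ge m_1$ be $\epsilon$-late for $G_2$. Then $\pi_2$ refines $\pi$. Consider any continuation of $\pi_2$.

For $k\ge m_2$, (3.8) and (3.15) show that $\mathcal Qq_k$ lies in all the half-spaces (3.12) that were added. Every other normal is orthogonal to $v$. Indeed, $v\perp V_G$ and $v\perp e-te'$, while later normals are orthogonal to $V_{G_2}$, which contains $v$. Lemma 2.4(b) gives $\langle\mathcal N(q_k),v\rangle=0$.

For $m\le i\le m_1$, we have $u_i\perp e'$ and (3.13) applies. For $i\ge m_1$, two applications of (3.8) give $\|u_i-\bar u_{G_1}\|\le A+\Omega(\epsilon)\le2A$. In both cases,

$$\langle u_i,v\rangle\le(1+\kappa/2)tr+4A.$$

By Claim 2, every far $y\in Y_k$ satisfies $\langle y,v\rangle\le(1-\kappa/2)tr+4A$. Together with (3.15), this proves (3.11).

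**Claim 4:** *There is a system on which $\{u_k\}$ does not converge strongly.*

We use orthonormal vectors $e_1,e_2,\ldots$ orthogonal to $V_{G_2}$. Each is chosen when first needed, orthogonal to the space $V_F$ of the current stage $F$.

Divide the quarter circle from $e_l$ to $e_{l+1}$ into $N_l$ equal arcs. At the initial angle $\vartheta$ of each arc, form

$$w=\cos\vartheta\,e_l+\sin\vartheta\,e_{l+1},\qquad n=-\sin\vartheta\,e_l+\cos\vartheta\,e_{l+1}.$$

List these pairs in order as $(w_i,n_i)_{i\ge1}$, and let $\phi_i$ be the angle of the $i$th arc. Then $w_1=e_1$, $w_i\rightharpoonup0$, and

$$w_{i+1}=\cos\phi_i\,w_i+\sin\phi_i\,n_i,\qquad\langle e_1,w_i\rangle\ge0,\qquad\langle n_h,w_i\rangle\ge0\quad(h\le i). \tag{3.16}$$

Put $B=\Omega(\epsilon)$. Since $\sum_i(1-\cos\phi_i)\le\sum_l\pi^2/(8N_l)$, we can fix the integers $N_l$ and numbers $\tau_i>0$ so that

$$2B\sum_{i\ge1}(1-\cos\phi_i)+2\sum_{i\ge0}\tau_i\le\epsilon/8. \tag{3.17}$$

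Define

$$a=-\frac\epsilon2e_1,\qquad\Lambda=\frac{3B}{\gamma},\qquad\ell_i(x)=\langle x-a,w_i\rangle+\Lambda\langle\bar u_{G_2}-x,v\rangle.$$

By (3.10) and $B\ge\epsilon$, we have $\Lambda\le1/16$. Thus each $\ell_i$ is $2$-Lipschitz.

Consider any continuation of $\pi_2$ and any $k\ge m_2$. Each $y\in Y_k$ is a convex combination of points of $Y_{m_2}\subset V_{G_2}$ and of iterates within $B$ of $\bar u_{G_2}$. Hence $|\langle y,w_i\rangle|\le B$. Using (3.10) and (3.11), we obtain

$$|\langle y-a,w_i\rangle|\le2B\quad\forall y\in Y_k,\qquad\ell_i(y)\ge\epsilon\quad\text{for far }y\in Y_k, \tag{3.18}$$

$$\Lambda|\langle\bar u_{G_2}-u_k,v\rangle|\le2\Lambda B\le\epsilon/8. \tag{3.19}$$

Set

$$c_1=3\epsilon/8-2\tau_0,\qquad c_{i+1}=c_i-2B(1-\cos\phi_i)-\tau_i.$$

By (3.17), $\epsilon/4\le c_i\le\epsilon$. We shall construct continuations $F_1\subset F_2\subset\cdots$ of $\pi_2$ and times $m_2\le k_1<k_2<\cdots$ such that $F_{i+1}$ agrees with $F_i$ up to $k_i$ and

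$$\ell_i\ge c_i\quad\text{on the set }Y_{k_i}\text{ of the run on }F_i. \tag{3.20}$$

The construction alternates two operations. The first adds a half-space whose boundary passes through $a$, with normal $e_1,n_1,n_2,\dots$ in turn. The second applies Claim 1, with $\tau=\tau_0,\tau_1,\dots$ in turn.

The first normal on the $l$th quarter circle is $e_{l+1}$. So every $e_l$ belongs to the current space $V_F$ from the moment it is introduced. The blocks of normals supplied by Claim 1 are therefore orthogonal to each other and to every $e_l$.

Let $s_i$ be the least-norm point of the $i$th block, so that $\|s_i\|<\tau_i$. The point $a+\sum_is_i$ satisfies all constraints added after $G_2$, and

$$\|a\|+\sum_i\tau_i<\epsilon.$$

Thus every stage constructed is a continuation of $\pi_2$, and every position to which we apply Claim 1 refines $\pi_2$.

*Initial step.* Obtain $F_0'$ from $G_2$ by adding $\langle x-a,e_1\rangle\ge0$, with agreement up to $m_2$. By Lemma 2.4(b) and $\beta_k\ge0$, all points generated on $F_0'$ have a nonnegative $e_1$-coordinate. Hence (3.19) gives $\ell_1(\bar u_{F_0'})\ge3\epsilon/8$.

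Apply Claim 1 to $(F_0',m_2,\tau_0)$ to obtain $F_1$ and $k_1$. Points within $\tau_0$ of $\bar u_{F_0'}$ satisfy $\ell_1\ge c_1$, and so do far points by (3.18). This proves (3.20) for $i=1$.

*Inductive step.* Obtain $F_i'$ from $F_i$ by adding $\langle x-a,n_i\rangle\ge0$, with weight less than $\tau_i$ and agreement up to $k_i$. Apply Claim 1 to $(F_i',k_i+1,\tau_i)$ to obtain $F_{i+1}$ and $k_{i+1}$.

By (3.16), every normal of $F_{i+1}$ has a nonnegative inner product with $w_i$. By Lemma 2.4(b) and (3.11), adding $-\beta_k\mathcal N(q_k)$ cannot decrease $\ell_i$ when $k\ge m_2$. Convex combinations preserve a lower bound for the affine function $\ell_i$. It follows from (3.20) that, on $F_{i+1}$,

$$\ell_i\ge c_i\quad\text{on }Y_k\cup\{u_k\}\qquad\forall k>k_i. \tag{3.21}$$

Let $y\in Y_{k_{i+1}}$. If $y$ is far, then $\ell_{i+1}(y)\ge c_{i+1}$ by (3.18). Otherwise $y$ is within $\tau_i$ of $\bar u_{F_i'}$, so $\langle y-a,n_i\rangle\ge-\tau_i$. Then (3.16), (3.18) and (3.21) give

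$$\ell_{i+1}(y)=\ell_i(y)-(1-\cos\phi_i)\langle y-a,w_i\rangle+\sin\phi_i\langle y-a,n_i\rangle\ge c_{i+1}.$$

This completes the induction.

The weights of $F_\infty=\bigcup_iF_i$ tend to zero, and all its half-spaces contain $\bar u_{G_2}+a+\sum_is_i$. Hence $F_\infty$ is a system, and it agrees with each $F_i$ up to $k_i$. By (3.19) and (3.21), the run on $F_\infty$ satisfies

$$\langle u_{k_{i+1}}-a,w_i\rangle\ge\epsilon/8\qquad\forall i.$$

Since $w_i\rightharpoonup0$, the sequence $\{u_k\}$ cannot converge strongly. This proves Claim 4 and contradicts the hypothesis on the method. $\square$

*Proof of Theorem 3.4.* The position $\pi_0$ retains $0$ vectors. Lemma 3.6 yields successive refinements $(G_j,m_j,\xi_j)$ that retain $j$ vectors. At each step we may increase $m_j$ and decrease $\xi_j$, so we may assume that $m_j$ is strictly increasing and $\xi_j\to0$.

The union $G_\infty$ defines a smooth convex problem. Its run coincides up to time $m_{j+1}$ with the run on $G_{j+1}$, which is a continuation of $(G_j,m_j,\xi_j)$. Therefore $|Y_k|\ge j$ for $m_j\le k\le m_{j+1}$. $\square$

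**Corollary 3.7.** *Let $\dim\mathcal X=\infty$ and let $\omega$ be a modulus. An averaging method that has bounded memory, converges strongly and is $\omega$-stable on every smooth convex problem exists if and only if*

$$\liminf_{\delta\to0}\frac{\omega(\delta)}{\sqrt\delta}>0.$$

*Moreover, suppose that an averaging method has bounded memory and converges strongly on every smooth convex problem. Then there is a single such problem on which it fails to be $(\delta+\delta^\nu)$-stable for every $\nu\in(1/2,1]$.*

*Proof.* Necessity is Theorem 3.4. If the lower limit is positive, then $\delta+\sqrt\delta$ is bounded by a constant multiple of $\omega(\delta)$, and Algorithm 1 applies. For the last assertion, apply Theorem 3.4 to $\omega(\delta)=\delta+\sqrt\delta/\log(3+1/\delta)$. This modulus dominates each $\delta+\delta^\nu$ up to a constant. $\square$

## 4. Illustrations

The following exact calculations relate these results to the algorithms of [17].

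**Example 4.1.** On a smooth convex problem, those algorithms consist of (1.1) and (3.4), with a variable relaxation $\alpha_k$. Let $\varsigma_k,\theta_k,\alpha_k\in[0,1]$ and the bounded step sizes $\eta_k>0$ be given by any deterministic feedback rule with

$$(1-\varsigma_k)(1-\theta_k)\ge1/2. \tag{4.1}$$

The experiments of [17] use $\varsigma_k\le1/8$ and $\theta_k\le0.28$, which satisfy (4.1).

Put $\zeta_k=2u_k-u_{k-1}$. Then

$$q_k=(1-\varsigma_k)\big[(1-\theta_k)u_k+\theta_k\zeta_k\big].$$

By (4.1), both $q_k$ and $2q_k-u_k$ lie in $\operatorname{conv}\{0,u_k,\zeta_k\}$. Furthermore,

$$2p_k-u_k=(2q_k-u_k)-2\eta_k\mathcal N(y_k),\qquad\zeta_{k+1}=(2p_k-u_k)-2\alpha_k\mathcal N(p_k).$$

Thus the inertial scheme is an averaging method with bounded memory and five steps per iteration. For $k\ge2$ and $z\in S$, every point evaluated or formed in iteration $k$ is within a constant multiple of $\max\{\|q_{k-1}-z\|,\|q_k-z\|\}$ of $z$.

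Suppose that $\dim\mathcal X=\infty$ and that the rule makes $\{q_k\}$ converge strongly to a solution of every smooth convex problem. By Corollary 3.7, there is a problem on which no estimate

$$\|q_n-z\|\le\Gamma\big(\|q_m-z\|+\|q_m-z\|^\nu\big)\qquad\forall n\ge m,\ z\in S$$

holds with $\nu\in(1/2,1]$.

**Example 4.2.** Let $\mathcal X=\mathcal K=\mathbb R$, $\mathcal N(u)=u-1$ and $\mathcal Q=I$, so that $S=\{1\}$. Start the algorithms of [17] at the solution, $u_0=u_1=1$, with $\theta_k=0$. Until their stopping test is met,

$$u_{k+1}-1=(1-\eta_k+\eta_k^2)\big[(1-\varsigma_k)(u_k-1)-\varsigma_k\big].$$

By induction, $u_k\le1$ and $q_k<1$, so the test is never met. Moreover, $|u_{k+1}-1|\ge\frac34\varsigma_k$. The iterates leave the solution, and their errors are not summable. Algorithms 1 and 2, started at $q_1=1$, remain there.

## 5. Conclusion

For deterministic averaging methods with bounded memory in infinite dimension, the best order of stability compatible with strong convergence is $\sqrt\delta$. One anchor attains it. No finite number of further anchors improves the order, while any memory allowance tending to infinity permits a linear bound.

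The lower bound uses the convexity of the weights, the sign of the step lengths and the stability of the evaluation points. It does not cover randomized methods. Nor does it cover methods with unrestricted affine combinations, such as Haugazeau's method or Anderson acceleration. We leave open whether the barrier holds for those classes.
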